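# A Short Proof of the Corrected Limit Theorem for the POT Estimator of the Renewal Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rassoul (2012) states a central limit theorem for a peaks-over-threshold (POT) estimator of the renewal function, for Pareto-type tails with index $\xi\in(1/2,1)$. We show that the theorem is false as printed, and give a short proof of it with corrected centring and variance. The centring is Sgibnev's approximation to the renewal function, which is the quantity treated in the original proof. The result covers all the distributions and threshold exponents originally allowed. The proof rests on a cancellation: to first order, the estimator is an affine function of one average of bounded variables. We also obtain the limit theorem centred at the renewal function itself, for an explicit range of higher thresholds.

**Keywords**—Renewal function, heavy tails, peaks over threshold, central limit theorem.

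## I. INTRODUCTION AND MOTIVATION

The renewal function gives the expected number of events, such as claims or failures, up to a given time. Let $X_1,X_2,\dots$ be i.i.d. non-negative inter-arrival times with non-arithmetic distribution function $F$ and finite mean $\mu$. Write $\bar F=1-F$. The renewal function is
$$H_F(t)=\sum_{j\ge1}F^{*j}(t).$$
When the variance is infinite, Sgibnev [9] showed that $H_F(t)-t/\mu\sim H^*(t)-t/\mu$ as $t\to\infty$, where
$$H^*(t)=\frac t\mu+\frac1{\mu^2}\int_0^t\!\!\int_y^\infty\bar F(x)\,dx\,dy. \tag{1}$$

Bebbington, Davydov and Zitikis [1] based an empirical estimator on (1). Necir, Rassoul and Meraghni [7] and Rassoul [8] studied POT estimation, in which a generalized Pareto distribution (GPD) is fitted above a level $t_n$. The main result of [8], its Theorem 2, asserts for an explicit sequence $\sigma_n$ that
$$\frac{\sqrt n}{t_n\sigma_n}\big(\hat H_n(t_n)-H_F(t_n)\big)\xrightarrow{d}\mathcal N(0,1). \tag{2}$$
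The argument there linearizes the estimator term by term. It uses Smith's limit theorem for the fitted parameters [10], together with Johansson's expansion of the estimated mean and his four-dimensional limit theorem [5].

**Statement (2) is false, so we cannot prove it literally.** There are two separate faults.

1. The proof in [8] treats $H_F$ and $H^*$ as equal. For $\xi\ne2/3$ and the thresholds of [8], their difference dominates the sampling error.
2. The variance $\sigma_n^2$ omits the fluctuation of the truncated empirical second moment, which is of leading order.

Theorem 1 repairs these two points and adds no hypothesis to those of [8]. Its proof starts from the observation that the fitted tail enters the estimator twice, and that the two contributions cancel to first order. Neither the limit law of the fitted parameters nor any joint limit law is then needed. Lindeberg's theorem, Chebyshev's inequality and the mean value theorem suffice. Theorem 2 gives thresholds for which $H^*$ may be replaced by $H_F$.

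Two auxiliary arguments use known ideas. The reduction of the GPD likelihood equations to one variable is that of Grimshaw [4]. The comparison of $H_F$ with $H^*$ follows Doney [2], who refined the expansion of Mohan [6] and Sgibnev. Both arguments are given in full.

Section II fixes the assumptions and Section III states the results. Section IV gives examples, and Section V contains the proofs.

## II. MAIN ASSUMPTIONS, NOTATION, AND THE POT METHOD

### A. Distribution functions

As in [8], we assume that for large $x$
$$\bar F(x)=cx^{-1/\xi}\big(1+x^{-\delta}L(x)\big),\qquad \tfrac12<\xi<1,\quad c,\delta>0, \tag{3}$$
with $L$ slowly varying. We use only that $L(x)=O(x^\eta)$ for every $\eta>0$. Thus $L\equiv0$ is allowed, and no monotonicity is required. Put $a=1/\xi\in(1,2)$.

### B. The POT method

The threshold satisfies
$$t=t_n\asymp n^{\alpha\xi/4},\qquad 0<\alpha<4, \tag{4}$$
where $\asymp$ means that the ratio is eventually between two positive constants. In [8] this is written $t_n=O(n^{\alpha\xi/4})$. The exact order is meant, since it is inferred there that $\bar F(t_n)\sim cn^{-\alpha/4}$.

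Suppressing the index $n$, set
$$p=\bar F(t),\quad k=np,\quad r=tp,\quad \varepsilon=\sup_{x\ge t}x^{-\delta}|L(x)|,\quad \rho=k^{-1/2}+\varepsilon .$$
Then $k\to\infty$ and $t^2p\to\infty$, while $r\to0$ and $\rho\to0$.

Let $N$ be the number of $X_1,\dots,X_n$ exceeding $t$, and let $\hat p=N/n$. The excesses $X_i-t$ are fitted by the GPD survival function $(1+\hat\xi y/\hat\beta)^{-1/\hat\xi}$. We require only that
$$\hat\xi=\xi+O_P(\rho),\qquad \hat\beta/t=\xi+O_P(\rho). \tag{5}$$
This is weaker than the asymptotic normality at rate $\sqrt k$ used in [8, (11)]. Proposition 5 proves (5) directly for the estimator used there, the consistent solution of the likelihood equations.

### C. Estimation of the mean

Johansson's estimator [5] of $\mu$ is
$$\hat\mu=\frac1n\sum_{i=1}^nX_i1_{\{X_i\le t\}}+\hat p\Big(t+\frac{\hat\beta}{1-\hat\xi}\Big).$$
On the event that the fit does not exist or a denominator vanishes, the estimators may be defined arbitrarily. Its probability tends to zero.

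## III. THE ESTIMATOR AND THE MAIN RESULT

Write (1) as $H^*(t)=t/\mu+tb/\mu^2$, where
$$b=\frac1t\int_0^tx\bar F(x)\,dx+\int_t^\infty\bar F(x)\,dx .$$
The estimator of [8] is
$$\hat H_n(t)=\frac t{\hat\mu}+\frac{t\hat b}{\hat\mu^2},\qquad 
\hat b=\frac{t\hat p}2+\frac1{2nt}\sum_{i=1}^nX_i^21_{\{X_i\le t\}}+\frac{\hat p\hat\beta}{1-\hat\xi}.$$
Define
$$v=\frac2{2-a}-\frac3{3-a}+\frac1{4-a}=\frac{6-a}{(2-a)(3-a)(4-a)},\qquad s_n^2=\frac{v\,t^2p}{\mu^4},$$
and
$$\alpha_0=\frac4{3-2\xi+2\xi\delta},\qquad \alpha_1=\frac4{\min(3-2\xi,\;4\xi-1)} .$$
Note that $\alpha_0<\alpha_1$ and $12/5\le\alpha_1<4$.

**Theorem 1.** *Assume (3)–(5) with $\alpha_0<\alpha<4$. Then*
$$\frac{\sqrt n}{t_ns_n}\big(\hat H_n(t_n)-H^*(t_n)\big)\xrightarrow{d}\mathcal N(0,1).$$

Since $3-2\xi>1$, this range contains the whole range $4/(1+2\xi\delta)<\alpha<1$ of [8, Theorem 2].

**Theorem 2.** *Assume (3)–(5), with $F$ non-arithmetic.*

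*(a) If $\alpha_1<\alpha<4$, then*
$$\frac{\sqrt n}{t_ns_n}\big(\hat H_n(t_n)-H_F(t_n)\big)\xrightarrow{d}\mathcal N(0,1).$$

*(b) If $\alpha_0<\alpha<\alpha_1$ and $\xi\ne2/3$, then*
$$\frac{\hat H_n(t_n)-H_F(t_n)}{H^*(t_n)-H_F(t_n)}\xrightarrow{P}1 .$$
*In this case no deterministic rescaling of $\hat H_n(t_n)-H_F(t_n)$ has a non-degenerate limit law.*

**Corollary 3.** *Under the assumptions of Theorem 1, the sequence $\sigma_n$ of [8] satisfies*
$$s_n^2/\sigma_n^2\to v/w<1,\qquad w=\frac2{2-a}-\frac34 .$$
*Hence (2) fails, and it still fails if $H_F(t_n)$ is replaced by any other deterministic sequence.*

## IV. EXAMPLES

Take $\bar F(x)=\frac12x^{-5/3}(1+x^{-5})$ for $x\ge1$, and $t_n=n^{1/10}$. All hypotheses of [8, Theorem 2] hold, with $\xi=3/5$, $\delta=5$, $L\equiv1$ and $\alpha=2/3$. Statement (2) would give $\hat H_n(t_n)-H_F(t_n)=O_P(n^{-23/60})$. By Theorem 1 and Proposition 6 below, this difference tends to $1$ in probability.

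Table I lists exact constants for this index and for the two indices simulated in [8].

TABLE I. VARIANCE CONSTANTS AND THRESHOLD EXPONENTS

| $\xi$ | correct constant $v$ | constant $w$ from [8] | $v/w$ | $\alpha_1$ |
|---|---|---|---|---|
| $3/5$ | $117/28$ | $21/4$ | $39/49$ | $20/7$ |
| $2/3$ | $12/5$ | $13/4$ | $48/65$ | $12/5$ |
| $3/4$ | $63/40$ | $9/4$ | $7/10$ | $8/3$ |

## V. PROOFS

Throughout, $V_i=\min(X_i/t,1)$, and $C$ denotes a constant that may change from line to line.

### A. The main theorem

**Proposition 4.** *Under (3), as $t\to\infty$,*
$$\bar F(tz)/p=z^{-a}(1+O(\varepsilon))\quad\text{uniformly in }z\ge1, \tag{6}$$
$$EV_1^j\sim\frac{j}{j-a}\,p\qquad(j=2,3,4). \tag{7}$$

*Proof.* Dividing (3) at $tz$ by (3) at $t$ gives (6). Next,
$$EV_1^j/p=\int_0^1ju^{j-1}\,\frac{\bar F(tu)}p\,du.$$
The ratio in the integrand tends to $u^{-a}$. It is at most $Cu^{-a}$, because $x^a\bar F(x)$ is bounded on $(0,\infty)$ and $t^ap\to c$. Dominated convergence gives (7). ∎

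*Proof of Theorem 1.* The fitted tail cancels in the difference $\hat\mu-\hat b$. Indeed, with $Y_i=t(V_i-V_i^2/2)$,
$$\hat m:=\hat\mu-\hat b=\frac1n\sum_{i=1}^nY_i,\qquad m:=\mu-b=EY_1 .$$
We therefore use $(\hat m,\hat b)$ as coordinates.

*Step 1: the limit law of $\hat m$.* By (7),
$$EY_1^2=t^2E\big(V_1^2-V_1^3+V_1^4/4\big)\sim v\,t^2p\to\infty .$$
Since $0\le m\le\mu$, also $\operatorname{Var}Y_1\sim vt^2p$. The standard deviation of $\sum Y_i$ is thus asymptotic to $t\sqrt{vk}$, whereas $|Y_i-m|\le t$. Lindeberg's condition holds because $k\to\infty$, and so
$$\frac{\sqrt k}{r}(\hat m-m)\xrightarrow{d}\mathcal N(0,v). \tag{8}$$

*Step 2: a bound for $\hat b$.* By the definitions and (6),
$$\frac{\hat b}r=\frac1{2k}\sum_{i=1}^nV_i^2+\frac Nk\cdot\frac{\hat\beta/t}{1-\hat\xi},\qquad 
\frac br=\frac{EV_1^2}{2p}+\frac\xi{1-\xi}+O(\varepsilon).$$
The variables $k^{-1}\sum V_i^2$ and $N/k$ have means $EV_1^2/p$ and $1$. Their variances are $O(1/k)$, by (7) and because $N$ is binomial. Chebyshev's inequality and (5) give
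$$b=O(r),\qquad \hat b-b=O_P(r\rho). \tag{9}$$

*Step 3: the cancellation.* We have $\hat H_n(t)=t\psi(\hat m,\hat b)$ and $H^*(t)=t\psi(m,b)$, where
$$\psi(x,y)=\frac1{x+y}+\frac y{(x+y)^2},\qquad 
\psi_x=-\frac{x+3y}{(x+y)^3},\qquad \psi_y=-\frac{2y}{(x+y)^3}.$$
By (8) and (9), $x=\mu+o_P(1)$ and $y=O_P(r)$ uniformly on the segment from $(m,b)$ to $(\hat m,\hat b)$. On that segment, therefore, $\psi_x=-\mu^{-2}+o_P(1)$ and $\psi_y=O_P(r)$. The mean value theorem yields
$$\frac{\sqrt k}{r}\cdot\frac{\hat H_n(t)-H^*(t)}t=-\big(\mu^{-2}+o_P(1)\big)\frac{\sqrt k}r(\hat m-m)+O_P(r\rho\sqrt k).$$
Since $\alpha>\alpha_0$,
$$r\rho\sqrt k=r+r\varepsilon\sqrt k\le r+n^{\frac12-\frac\alpha8(3-2\xi+2\xi\delta)+o(1)}\to0 .$$
The theorem now follows from (8) and the identity $\sqrt n/s_n=\mu^2\sqrt k/(r\sqrt v)$. ∎

### B. The likelihood estimator

**Proposition 5.** *Assume (3) and (4). With probability tending to one, the GPD likelihood equations have a solution, which can be chosen to satisfy (5). Every sequence of solutions with $(\hat\xi,\hat\beta/t)\xrightarrow{P}(\xi,\xi)$ satisfies (5).*

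*Proof.* Let $W_1,\dots,W_N$ be the ratios $X_i/t$ that exceed $1$, and let $\langle\cdot\rangle$ denote an average over them. Given $N$, they are i.i.d. with the survival function in (6). Also $N/k\to1$ in probability. The formula $Ef(W)=f(1)+\int_1^\infty f'(z)P(W>z)\,dz$ and Chebyshev's inequality give
$$\langle\log W\rangle=\xi+O_P(\rho),\qquad \langle W^{-j}\rangle=\frac1{1+j\xi}+O_P(\rho)\quad(j=1,2). \tag{10}$$

Put
$$A(\lambda)=\langle\log(1+\lambda(W-1))\rangle,\quad B(\lambda)=\langle(1+\lambda(W-1))^{-1}\rangle,\quad g=(1+A)B-1.$$
At shape $\zeta$ and scale $t\zeta/\lambda$, the average log-likelihood is $\log(\lambda/(t\zeta))-(1+1/\zeta)A(\lambda)$. Since $\lambda A'=1-B$, the likelihood equations are
$$g(\hat\lambda)=0,\qquad\hat\xi=A(\hat\lambda),\qquad\hat\beta/t=\hat\xi/\hat\lambda. \tag{11}$$

We have $A'(1)=\langle1-W^{-1}\rangle$ and $B'(1)=\langle W^{-2}-W^{-1}\rangle$. Hence (10) gives
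$$g(1)=O_P(\rho),\qquad g'(1)\xrightarrow{P}\frac\xi{(1+\xi)^2}-\frac\xi{1+2\xi}<0 .$$
On $[1/2,2]$ the functions $A',A'',B,B',B''$ are bounded by absolute constants, so $|g''|\le C(1+A(1))$ there. Consequently there are a constant $c_0>0$ and a fixed interval about $1$ on which $g'\le-c_0$ with probability tending to one.

With probability tending to one, $g$ then has exactly one zero $\hat\lambda$ in this interval, and $|\hat\lambda-1|\le|g(1)|/c_0=O_P(\rho)$. Now (10) and (11) give (5). Any consistent solution has $t\hat\xi/\hat\beta\to1$ in probability, so it coincides with this one with probability tending to one. ∎

### C. The renewal function itself

The next proposition and its method are due to Doney [2]. It plays no part in Theorem 1.

**Proposition 6.** *Let $F$ be non-arithmetic and satisfy (3), and put $D=H_F-H^*$. As $t\to\infty$:*

- *$D(t)\to-1$ if $\xi<2/3$;*
- *$D(t)=O(\log t)$ if $\xi=2/3$;*
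- *$D(t)\asymp t^{3-2a}$ if $\xi>2/3$.*

*Proof.* Let $U=\sum_{j\ge0}F^{*j}$, let $\Phi(x)=\mu^{-1}\int_0^x\bar F$, and let $\bar\Phi=1-\Phi$. We use the following textbook facts [3, Ch. XI]:

- $(U*\Phi)(x)=x/\mu$, $\;U(x)/x\to1/\mu$, and $\sup_xU([x,x+1])<\infty$.
- (Key renewal theorem.) If $q$ is continuous and $|q|$ is bounded by a non-increasing integrable function, then $\int_{[0,t]}q(t-x)U(dx)\to\mu^{-1}\int_0^\infty q$.

Take $q=1-2\Phi+\Phi^{*2}$. The identity for $U*\Phi$ gives
$$\int_{[0,t]}q(t-x)\,U(dx)=U(t)-\frac{2t}\mu+\frac1\mu\int_0^t\Phi=1+D(t). \tag{12}$$
Moreover, for some $K>0$,
$$\int_0^tq=\int_0^t\bar\Phi(x)\bar\Phi(t-x)\,dx\sim Kt^{3-2a}. \tag{13}$$
The equality holds because both sides have Laplace transform $\lambda^{-2}\big(1-\int e^{-\lambda x}\Phi(dx)\big)^2$. The asymptotic relation follows by dominated convergence, since $x^{a-1}\bar\Phi(x)$ is bounded and has a positive limit.

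Splitting the convolution $\Phi^{*2}$ at $x/2$ gives
$$q(x)=2\bar\Phi(x)\bar\Phi(x/2)-\bar\Phi(x/2)^2-\frac{2x}\mu\int_0^{1/2}\big[\bar\Phi(x-xu)-\bar\Phi(x)\big]\bar F(xu)\,du .$$
After multiplication by $x^{2a-1}$, the integrand converges pointwise and is at most $Cu^{1-a}$. Hence $x^{2a-2}q(x)$ has a finite limit $\kappa$, and $|q(x)|\le C(1+x)^{2-2a}$.

If $a>3/2$, the key renewal theorem applies to (12), and $\int_0^\infty q=0$ by (13). Thus $D(t)\to-1$.

If $a=3/2$, summing (12) over unit intervals gives $D(t)=O(\log t)$.

If $a<3/2$, then $\kappa=(3-2a)K$ by (13). Fix $h\in(0,1)$. Summing over unit intervals, the range $x>(1-h)t$ contributes at most $C(1+ht)^{3-2a}$ to (12) in absolute value. On the remaining range put $x=tu$. Then $t^{2a-2}q(t-tu)\to\kappa(1-u)^{2-2a}$ uniformly, and $U(tu)/t\to u/\mu$. This range therefore contributes
$$t^{3-2a}\Big(\frac\kappa\mu\int_0^{1-h}(1-u)^{2-2a}du+o(1)\Big).$$
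Letting $h\downarrow0$ gives $1+D(t)\sim Kt^{3-2a}/\mu$. ∎

*Proof of Theorem 2.* The scale in Theorem 1 is
$$d_n=ts_n/\sqrt n\asymp n^{\alpha(4\xi-1)/8-1/2}.$$
Since $t^{3-2a}\asymp n^{\alpha(3\xi-2)/4}$, Proposition 6 gives
$$|D(t_n)|/d_n\asymp n^{(1-\alpha/\alpha_1)/2}\qquad(\xi\ne2/3).$$
For $\xi=2/3$, the upper bound holds with an extra factor $\log n$. The ratio thus tends to $0$ in case (a) and to $\infty$ in case (b). Both assertions follow from Theorem 1 and $\hat H_n-H_F=(\hat H_n-H^*)-D$. ∎

### D. The printed variance

*Proof of Corollary 3.* Put $e_n=t\xi/(1-\xi)$ and $\gamma_n^2=\operatorname{Var}(X_11_{\{X_1\le t\}})$. With its last three terms collected, the variance in [8, Theorem 2] is
$$\sigma_n^2=\theta_1^2\gamma_n^2+p(1-p)\big(\theta_2+\theta_1(t+e_n)\big)^2+C_\xi\,(\theta_1+\mu^{-2})^2\,t^2p .$$
Here $C_\xi$ depends only on $\xi$, and
$$\theta_1=-\mu^{-3}\big(\mu+tEV_1^2+2pe_n\big),\qquad\theta_2=\mu^{-2}(t/2+e_n).$$
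By (7), $\theta_1\to-\mu^{-2}$ and
$$\gamma_n^2=t^2(EV_1^2-p)+O(1)\sim\Big(\frac2{2-a}-1\Big)t^2p.$$
Also $\theta_2+\theta_1(t+e_n)\sim-t/(2\mu^2)$. Hence $\sigma_n^2\sim wt^2p/\mu^4$, and
$$w-v=\frac3{3-a}-\frac1{4-a}-\frac34>\frac32-\frac12-\frac34>0 .$$

Finally, let $c_n$ be any deterministic sequence. The modulus of the characteristic function of $\sqrt n(\hat H_n(t_n)-c_n)/(t_n\sigma_n)$ does not depend on $c_n$. By Theorem 1, its value at $u$ tends to $\exp(-vu^2/(2w))$. This differs from $\exp(-u^2/2)$ for $u\ne0$. ∎
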